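# Explaining Models to Everyone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long one explanation of a complex model must be if it is to serve every inequality-averse decision maker (DM), from the Utilitarian to the Rawlsian. The model has $M$ bounded outputs. Payoffs are increasing, concave and Lipschitz, and the explanation of a random mixture of models must be the mixture of their explanations. Up to logarithmic factors, $\varepsilon^{-\max\{(M+1)/2,\,M-1\}}$ numbers are necessary and sufficient to bring every such DM within $\varepsilon$ of the full-information payoff. Rawlsians alone need order $\varepsilon^{-(M+1)/2}$. Thus worst-case concerns do not make explanation futile, and serving everyone costs essentially no more than serving the harder of the two extremes. With four or more outputs, the harder extreme is the Utilitarian one.

JEL classification: C50, D63, D81

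Keywords: model explanations, inequality aversion, ambiguity, stochastic dominance, linear sketches

## 1 Introduction

A report on a complicated model usually has many readers. An evaluation of a social program goes to officials who weigh earnings against health in different ways. An audit of a driving algorithm goes to a firm concerned with the average trip, an insurer concerned with the worst trip in a thousand, and a regulator concerned with the worst trip of all. Can one short report replace an understanding of the model for all of them?

Yang, Yoder and Zentefis (2024), henceforth YYZ, provide a framework for this question. An *explainer* maps a true model to a finite-dimensional explanation, and a decision maker (DM) judges each action by the least favorable model that fits the explanation. YYZ draw a contrast between two regimes. Least squares serves a *Utilitarian* DM with suitable affine payoffs perfectly. No linear explainer is of any use to a *Rawlsian* DM, or to a sufficiently ambiguity-averse one. Recommending an action would help, but, as they point out, a recommendation cannot serve readers whose preferences differ.

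We determine how long an explanation must be to serve all these readers together. We keep the worst-case evaluation of YYZ. We also keep their *mixture invariance* principle: when a coin decides which of two models is run, the explanation is the average of the two explanations. YYZ formalize this principle by averaging the two models' outputs. We apply it to the coin flip itself, so that an explainer may report the expectation of a nonlinear function of the output.

Our audience consists of all DMs who have an increasing, concave, Lipschitz payoff over $M$ outputs and who aggregate payoffs in a way that respects second-order stochastic dominance. A histogram of the outputs serves them to accuracy $\varepsilon$ with about $\varepsilon^{-M}$ numbers. Our main result (Theorem 2) is that the optimal length is

$$\varepsilon^{-\max\{(M+1)/2,\;M-1\}},$$

up to logarithmic factors. The statistics are chosen once, before the model or any preferences are known, and their number does not depend on the inputs.

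The two terms in the exponent come from the two regimes of YYZ. Rawlsians need order $\varepsilon^{-(M+1)/2}$ numbers (Theorem 1), and Utilitarians need at least order $\varepsilon^{-(M-1)}$. The ranking of the regimes therefore reverses when $M\ge4$. For $M\le3$, no continuous explainer improves on our exponent, even if it gives up mixture invariance (Theorem 3).

The difficulty lies between the extremes. A DM who cares about the worst-off fraction $\alpha$ of the population magnifies errors in expectations by $1/\alpha$. To serve every $\alpha$, we must measure each tail with an error proportional to that tail's own mass. Yet an explanation shorter than a histogram must pool different outputs in one statistic, without knowing which outputs a given DM considers bad. We pool outputs along random paraboloids, in a way that lets every DM read their tail from statistics that involve only that tail.

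**Related Literature** A later version of YYZ (Yang, Yoder and Zentefis 2026) shows that summary statistics improve on least squares for Utilitarians, and that certificates of lower bounds on outcomes help ambiguity-averse DMs. Blattner, Nelson and Spiess (2021) design low-dimensional audits for one principal. Our question is the optimal length of an explanation that is almost sufficient for a whole audience.

The closest quantitative work is by Gopalan, Okoroafor, Raghavendra, Shetty and Singhal (2024). In our terms, they show that Utilitarians with one output need about $\varepsilon^{-2/3}$ statistics. Their guarantee is an additive bound on expectations, which does not control small tails. Megow, Stein and Verschae (2026) study linear sketches of a distribution for a robust search problem. The Rawlsian problem is related to approximating convex hulls (Dudley 1974; Agarwal, Har-Peled and Varadarajan 2004; Chan 2016), and Theorem 1 adapts Dudley's construction. For the full audience, we know of no earlier mixture-invariant explainer that improves on the histogram.

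The proof of Theorem 2 borrows several tools. Random measurements of a multiscale expansion go back to Kashin (1977). Nonnegative pooled measurements appear in Cormode and Muthukrishnan (2005) and Berinde et al. (2008). Lemma 3 combines a net argument in the style of Haussler and Welzl (1987) with Maurey's empirical method (Pisier 1981). The new ingredient is a pooling scheme that confines the error to the complement of an unknown convex set.

**Outline** Section 2 sets up the problem. Section 3 treats Rawlsians and Section 4 the full audience. Section 5 discusses the assumptions and Section 6 concludes. Proofs follow the references.

## 2 Setting

**Inputs and Outputs** Inputs $x$ lie in a measurable space $X$ and have distribution $\mu_0$. Outputs lie in $Y=[0,1]^M$.

**True Models** A *model* $f$ is a Markov kernel from $X$ to $Y$, so it may be deterministic or use a randomization device. Let $F$ be the set of models, and let $Y_f$ be the output of $f$ at a random input. The *mixture* $\lambda f+(1-\lambda)g$ runs $f$ with probability $\lambda$ and $g$ otherwise.

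**Actions and Payoffs** Let $\mathcal U$ be the set of functions $\mathbb R^M\to\mathbb R$ that are concave, nondecreasing in each coordinate, and 1-Lipschitz in the sup norm. A DM has a finite action set $A$ and payoffs $u(\cdot,a)\in\mathcal U$.

**Welfare Criteria** The DM evaluates a bounded random payoff $Z$ by a number $W(Z)$. We require that $W(Z+c)=W(Z)+c$ for constants $c$, and that

$$\mathbb E(c-Z)_+\le\mathbb E(c-Z')_+\ \text{ for all }c\quad\Longrightarrow\quad W(Z)\ge W(Z').$$

This is the usual notion of (weak) inequality aversion (Atkinson 1970; Shorrocks 1983).

**Example 1** (From Utilitarian to Rawlsian)**.** The *Utilitarian* criterion is $\mathbb EZ$ and the *Rawlsian* criterion is $\operatorname{ess\,inf}Z$. The latter is the infimum over all inputs when the model is a continuous function and $\mu_0$ has full support. In between lies the *$\alpha$-tail average*, the mean payoff of the worst-off fraction $\alpha\in(0,1]$.

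**Example 2** (Anonymous Ambiguity)**.** A DM as in Gilboa and Schmeidler (1989) minimizes expected payoff over a set of priors. If the priors are given by a rearrangement-invariant set of densities, the criterion is an infimum of mixtures of tail averages (Kusuoka 2001). It then satisfies our requirements, however large the set is.

**Explainers and Explanations**

**Definition 1.** An *explainer of size $n$* is a map $\Gamma:F\to\mathbb R^n$ with $\Gamma(\lambda f+(1-\lambda)g)=\lambda\Gamma(f)+(1-\lambda)\Gamma(g)$ for all $f,g\in F$ and $\lambda\in[0,1]$.

**Definition 2.** $\Gamma$ is *$\varepsilon$-sufficient* for a class of criteria if, for every $W$ in the class, every $(A,u)$ and every $f$,

$$\max_{a\in A}\ \inf_{g:\,\Gamma(g)=\Gamma(f)}W(u(Y_g,a))\ \ge\ \max_{a\in A}W(u(Y_f,a))-\varepsilon.$$

Equivalently, for every such $W$ and every $u\in\mathcal U$,

$$\Gamma(f)=\Gamma(g)\quad\Longrightarrow\quad|W(u(Y_f))-W(u(Y_g))|\le\varepsilon.\tag{1}$$

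If (1) fails, offer the DM a safe action whose payoff is midway between the two values. Any decision rule then loses more than $\varepsilon/4$ under one of the two models. So our lower bounds do not depend on the DM's pessimism.

Let $N_U(\varepsilon)$, $N_R(\varepsilon)$ and $N(\varepsilon)$ be the least sizes of $\varepsilon$-sufficient explainers for the Utilitarian criterion, the Rawlsian criterion and all criteria. Throughout, $\varepsilon$ is small, and constants in $\lesssim$ and $\asymp$ depend only on $M$.

Least squares satisfies Definition 1, but no list of regressors makes it sufficient. Take $M=1$ and $u(y)=\min\{y,1/2\}$. The constant model $1/2$ and a fair coin between $0$ and $1$ have the same regression coefficients, but their mean payoffs are $1/2$ and $1/4$. If $\mu_0$ is atomless, Lyapunov's theorem replaces the coin by a deterministic model. Theorem 1 of YYZ, which is stated for all Lipschitz payoffs, therefore needs further assumptions. Their theorem for affine payoffs is unaffected.

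## 3 Rawlsian Regime

An average can certify a worst case: if a region of outputs has probability zero, the model avoids it. The question is how many regions are needed when the DM's payoff is unknown.

**Theorem 1** (Rawlsian Explanations)**.** *For every $M\ge1$, $\;N_R(\varepsilon)\asymp\varepsilon^{-(M+1)/2}$.*

The outputs that give a DM at least a given payoff form a convex set. Any output that is appreciably worse can be separated from this set by a paraboloid. Because the paraboloid is curved, its slope needs only accuracy $\sqrt\varepsilon$, while its height needs accuracy $\varepsilon$. This gives $\varepsilon^{-(M-1)/2}\cdot\varepsilon^{-1}$ regions.

## 4 All Regimes at Once

The regions of Theorem 1 overlap heavily. They detect whether a tail is empty, but they bound its mass only up to a large factor. Our main result measures all tails accurately.

**Theorem 2** (Universal Explanations)**.** *Let $M\ge1$ and $\beta=\max\{(M+1)/2,\,M-1\}$. Then*

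$$\varepsilon^{-\beta}\ \lesssim\ N(\varepsilon)\ \lesssim\ \varepsilon^{-\beta}\,(\log(1/\varepsilon))^{7\beta+4}.$$

*The upper bound is attained by reporting the expectations of fixed, bounded, nonnegative functions of the output. Any two models $f,g$ with the same report satisfy*

$$\mathbb E\big(c-\varepsilon-u(Y_g)\big)_+\le\mathbb E\big(c-u(Y_f)\big)_+\qquad\text{for all }u\in\mathcal U,\ c\in\mathbb R.\tag{2}$$

In particular, the report determines the mean payoff of the worst-off fraction $\alpha$ within $\varepsilon$, for every payoff and every $\alpha>0$.

The main step is the next proposition. Write $L=\log(1/\varepsilon)$, $\mathcal Y=Y\cap\varepsilon\mathbb Z^M$, and $\nu(\Psi)=\int\Psi\,d\nu$.

**Proposition 1.** *There are $n\lesssim\varepsilon^{-\beta}L^4$ nonnegative functions $\Psi_1,\dots,\Psi_n$ on $\mathcal Y$ with the following property. If a signed measure $\nu$ on $\mathcal Y$ has $\nu(\Psi_i)=0$ for all $i$, then*

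$$\big|\nu\big((c-u)_+\big)\big|\ \lesssim\ \varepsilon L^6\;|\nu|(\{u<c\})\qquad\text{for all }u\in\mathcal U,\ c\in\mathbb R.$$

Uniform approximation of payoffs would put the total mass of $|\nu|$ on the right. Here only the mass of the tail appears.

The lower bound in Theorem 2 comes from Theorem 1 and the following bound for Utilitarians.

**Proposition 2.** *For $M\ge2$, $\;N_U(\varepsilon)\gtrsim\varepsilon^{-(M-1)}$.*

**Corollary 1.** *Up to logarithmic factors, $N$ equals $N_R$ when $M\le3$ and equals $N_U$ when $M\ge3$. When $M\ge4$, $\;N_U(\varepsilon)/N_R(\varepsilon)\gtrsim\varepsilon^{-(M-3)/2}$.*

To illustrate, consider a program that affects earnings, health and schooling. A histogram has about $\varepsilon^{-3}$ entries. Utilitarian officials alone need about $\varepsilon^{-2}$ numbers, and so do Rawlsian officials alone. Essentially the same number serves both, together with every official in Examples 1 and 2.

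With at most three outputs, nonlinear explainers cannot improve the exponent.

**Theorem 3** (Nonlinear Explanations)**.** *Let $\Gamma:F\to\mathbb R^n$ be any map that is continuous in the weights of mixtures of finitely many models. If $\Gamma$ is $\varepsilon$-sufficient for all tail averages, then $n\gtrsim\varepsilon^{-(M+1)/2}$.*

## 5 Discussion

### 5.1 The Source of the Savings

Beating the histogram requires both concave payoffs and inequality aversion.

**Proposition 3.** *An explainer needs size $\gtrsim\varepsilon^{-M}$ to satisfy (1) in either of two cases: (i) for the Rawlsian criterion and all nondecreasing 1-Lipschitz payoffs; (ii) for all quantiles and all payoffs in $\mathcal U$.*

### 5.2 Explanations as Intelligible Models

By Carathéodory's theorem, a report of size $n$ from Theorem 2 is also the report of a model with at most $n+1$ possible outputs. A linear program finds such a model from the report alone. Every DM who treats it as the truth loses at most $2\varepsilon$. So the explanation is as easy to use as a simple model and, unlike a recommendation, requires no knowledge of preferences.

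Inputs can also matter to the DM directly. Split $X$ into finitely many groups and explain each group separately. Then (2) holds within each group. It therefore survives group-specific payoffs and any reweighting of the groups, which covers DMs with arbitrary sets of priors over groups.

## 6 Conclusion

One mixture-invariant explanation can serve Utilitarians, Rawlsians and all the inequality-averse DMs between them, and we have found its optimal length up to logarithmic factors. That length is set by the Rawlsians when there are few outputs and by the Utilitarians when there are many.

We have not determined the logarithmic factors, or the optimal length for payoffs that are concave but not monotone. Like YYZ, we treat the reported statistics as exact. How sampling error limits the tails that can be served is a natural next question.

## Proofs

We identify a finitely supported distribution on $Y$ with the corresponding mixture of constant models. Any $n+2$ points of $\mathbb R^n$ are affinely dependent, which gives the following fact.

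(∗) If $\Gamma$ has size $n$, then any set of at least $n+2$ outputs carries two distributions with disjoint supports and the same explanation.

**Coordinates** Let $m=M-1$ and write $y=(z,0)-t\mathbf 1$ with $z\in\mathbb R^m$ and $t\in\mathbb R$. Raising $t$ lowers every output, and $z\in[-1,1]^m$ on $Y$.

Fix $u\in\mathcal U$ and $c$ with $\min_Yu<c\le\max_Yu$. By monotonicity and concavity, $\{u\ge c\}=\{t\le-k(z)\}$ for a finite convex function $k$ with $k(0)\in[0,1]$. Monotonicity also makes $k$ 1-Lipschitz in the sup norm, so its subgradients have Euclidean norm at most $1$. Put $\delta(y)=t+k(z)$ and $\varphi=(c-u)_+$. Both are convex, and since $u$ is 1-Lipschitz,

$$\{u<c\}=\{\delta>0\},\qquad0\le\varphi\le\delta_+\ \text{ on }\mathbb R^M,\qquad\delta\le1\ \text{ on }Y.\tag{3}$$

**Lemma 1.** *There are $n_0\lesssim\varepsilon^{-(M+1)/2}$ regions such that any distributions $P,Q$ on $Y$ that give each region the same probability satisfy*

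$$Q(u<c-M\varepsilon)\le n_0\,P(u<c)\qquad\text{for all }u\in\mathcal U,\ c\in\mathbb R.$$

*Proof.* Take the regions $\{t\ge q(z)\}$, where $q(z)=|z|^2+\langle a_1,z\rangle+a_0$, and where $a_1\in\sqrt\varepsilon\,\mathbb Z^m$ and $a_0\in\varepsilon\mathbb Z$ are bounded by a large constant. The inequality is trivial unless $\min_Yu<c\le\max_Yu$.

Let $y=(z,t)\in Y$ have $u(y)<c-M\varepsilon$, so that $\delta(y)>M\varepsilon$. Take $\theta\in\partial k(z)$. Choose $a_1$ with $|\nabla q(z)+\theta|\le\sqrt{m\varepsilon}$, and then $a_0$ with $0\le t-q(z)<\varepsilon$. The region contains $y$. At any of its points $(z+\Delta,t')$,

$$\delta\ \ge\ q(z)+k(z)+\langle\nabla q(z)+\theta,\Delta\rangle+|\Delta|^2\ \ge\ \delta(y)-\varepsilon-m\varepsilon/4>0.$$

So $Y\cap\{u<c-M\varepsilon\}$ is covered by regions contained in $\{u<c\}$. Sum their probabilities. ■

**Lemma 2.** *For small $\gamma>0$ there are $J\gtrsim\gamma^{-(M+1)/2}$ points $y_1,\dots,y_J\in Y$ and affine payoffs $u_j\in\mathcal U$ with $u_j(y_j)=0$ and $u_j(y_i)\ge\gamma$ for all $i<j$.*

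*Proof.* Let $H(y)=-|\mathbf 1-y|^2/(2M)$. In the part of $Y$ where $1/2\le|\mathbf 1-y|\le1$, take $\asymp1/\gamma$ level sets of $H$ whose levels are $\gamma$ apart. On each, take $\gtrsim\gamma^{-(M-1)/2}$ points at mutual distance at least $\sqrt{2M\gamma}$. List all points in decreasing order of $H$, and set

$$u_j(y)=\langle\nabla H(y_j),y-y_j\rangle=H(y)-H(y_j)+\frac{|y-y_j|^2}{2M}.$$

The gradient is nonnegative with $\ell^1$ norm at most $1$, so $u_j\in\mathcal U$. The second expression gives the inequalities. ■

**Proof of Theorem 1 (Rawlsian Explanations)** Report the probabilities of the regions in Lemma 1. Models with the same report have Rawlsian values within $M\varepsilon$. Rescaling $\varepsilon$ gives the upper bound.

For the lower bound, apply Lemma 2 with $\gamma=2\varepsilon$ and suppose $n\le J-2$. Take two distributions from (∗), and let $j$ be the largest index in either support. The Rawlsian value of $u_j$ is $0$ under one and at least $2\varepsilon$ under the other. This contradicts (1). ■

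**Proof of Theorem 2 (Universal Explanations)** The lower bound follows from Theorem 1 and Proposition 2.

For the upper bound, round outputs down to $\mathcal Y$, which lowers each payoff by at most $\varepsilon$. Report the statistics of Proposition 1 and Lemma 1 for the rounded output. Let $P,Q$ be rounded distributions with the same report. Fix $u\in\mathcal U$ and let $S_P(c)=P((c-u)_+)$. This function is convex, with left derivative $S_P'(c)=P(u<c)$.

Let $\tau=C\varepsilon L^6$ for a large constant $C$. Proposition 1 applied to $Q-P$, followed by convexity, gives

$$S_Q(c)-\tau S_Q'(c)\le S_P(c)+\tau S_P'(c)\le S_P(c+\tau).$$

Hence $-\frac{d}{dr}\big[e^{-r}S_Q(c+\tau r)\big]\le e^{-r}S_P(c+\tau r+\tau)$ for almost every $r$. Integrating Lemma 1 gives $S_Q(c)\le n_0S_P(c+\tau)$ for all $c$. Put $R=\log(n_0/\tau)$ and $c'=c+\tau(R+1)$, and integrate over $r\in[0,R]$:

$$S_Q(c)\le e^{-R}S_Q(c+\tau R)+S_P(c')\le(1+\tau)S_P(c').$$

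If $c\le\max_Yu$, then $c'-u\le2$ on $Y$. So $S_P(c')\le2S_P'(c')$, and convexity gives $(1+\tau)S_P(c')\le S_P(c'+2\tau)$. Therefore

$$S_Q(c)\le S_P\big(c+\tau(R+3)\big).$$

For $c>\max_Yu$ both sides have slope one, so the inequality holds for all $c$.

Undoing the rounding yields (2) with $O(\varepsilon L^7)$ in place of $\varepsilon$, using $O(\varepsilon^{-\beta}L^4)$ statistics. Rescaling $\varepsilon$ gives the stated size. Finally, (2) implies $W(u(Y_g))+\varepsilon\ge W(u(Y_f))$ for every criterion $W$. ■

The proof of Proposition 1 uses three lemmas. The first turns a random way of pooling functions into one fixed list of pools that works for every DM.

**Lemma 3.** *Let $\mathcal Y\subset\mathbb R^M$ and $\mathcal T$ each have at most $D\ge10$ elements. For $T\in\mathcal T$, let $\psi_T:\mathbb R^M\to[0,1]$ attain the value $1$. Let $G$ be a random subset of $\mathcal T$ with $\Pr[T\in G]\ge\pi>0$ for all $T$, and with $\Psi_G:=\sum_{T\in G}\psi_T\le9$. Define*

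$$E_T(y)=\pi^{-1}\,\mathbb E\big[\mathbf 1_{T\in G}\,(\Psi_G-\psi_T)(y)\big].$$

*Let $h\ge1$, and suppose $n=\lceil100h\log D/\pi\rceil\le D$. Then there are sets $G_1,\dots,G_n\subset\mathcal T$ with the following property. Suppose that numbers $c_T$ and a set $\Omega$ satisfy:*

1. *$|c_T|\le h$ for all $T$, and $\sum_T|c_T|E_T\le1$ on $\mathbb R^M$;*
2. *$\Psi_G$ vanishes outside $\Omega$ whenever $G$ contains some $T$ with $c_T\ne0$.*

*Then every signed measure $\nu$ on $\mathcal Y$ with $\nu(\Psi_{G_i})=0$ for all $i$ satisfies*

$$\sum_T|c_T|\,|\nu(\psi_T)|\lesssim(\log D)^2\,|\nu|(\Omega).$$

*Proof.* Delete elements of $G$ independently so that $\Pr[T\in G]=\pi$ for all $T$. This only decreases $E_T$ and preserves condition 2. Now $E_T=\mathbb E[\Psi_G-\psi_T\mid T\in G]\le9$.

Consider a sequence $\mathbf y$ of $J\ge1$ points of $\mathcal Y$, with empirical distribution $\hat\rho$, and a set $\mathcal A\subset\mathcal T$. Let $\mathcal E(\mathbf y,\mathcal A)$ be the event that some $T\in\mathcal A\cap G$ has $\hat\rho(\Psi_G-\psi_T)\le2\hat\rho(E_T)$. By Markov's inequality, $\Pr\mathcal E(\mathbf y,\{T\})\ge\pi/2$.

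Let $\kappa=3\log D/n\le\pi/(32h)$, and draw $G_1,\dots,G_n$ independently. An event of probability at least $\kappa(J+|\mathcal A|)$ is missed by all draws with probability at most $D^{-3(J+|\mathcal A|)}$. Since $\sum_{J\ge1,\,a\ge0}D^{J+a}D^{-3(J+a)}<1$, we can fix draws such that, for all $(\mathbf y,\mathcal A)$,

$$\text{no }G_i\text{ lies in }\mathcal E(\mathbf y,\mathcal A)\quad\Longrightarrow\quad\Pr\mathcal E(\mathbf y,\mathcal A)<\kappa(J+|\mathcal A|).\tag{4}$$

Taking $J=1$ and $\mathcal A=\{T\}$ shows that every $T$ lies in some $G_i$. Now let $(c_T)$, $\Omega$ and $\nu$ be as in the statement. Say that $\mathbf y$ *blocks* $T$ if no $G_i$ lies in $\mathcal E(\mathbf y,\{T\})$.

**Claim L3.1:** *The sum $B$ of $|c_T|$ over the $T$ blocked by $\mathbf y$ is at most $J$.*

Choose $y_T$ with $\psi_T(y_T)=1$. For $T'\ne T$ we have $\Pr[T,T'\in G]\le\pi E_{T'}(y_T)$. Condition 1 then gives $\sum_{T'\ne T}|c_{T'}|\Pr[T,T'\in G]\le\pi$.

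Form $\mathcal A$ by including each blocked $T$ independently with probability $|c_T|/(4h)$. By Bonferroni's inequality,

$$\mathbb E_{\mathcal A}\Pr\mathcal E(\mathbf y,\mathcal A)\ \ge\ \frac{\pi B}{8h}-\frac{\pi B}{16h^2}\ \ge\ \frac{\pi B}{16h}.$$

By (4), the left side is at most $\frac{\pi}{32h}(J+B/4)$. The claim follows.

We now complete the proof. If $|\nu|(\Omega)=0$, the conclusion follows from condition 2. Otherwise let $\rho$ be $|\nu|$ restricted to $\Omega$ and normalized to mass one. Put

$$o_T=\min_{i:\,T\in G_i}\rho(\Psi_{G_i}-\psi_T)\le9.$$

If $T\in G_i$, then $\nu(\psi_T)=-\nu(\Psi_{G_i}-\psi_T)$. So condition 2 gives $|\nu(\psi_T)|\le o_T|\nu|(\Omega)$ whenever $c_T\ne0$.

Fix $x\in(0,9]$ and sample $J\asymp(\log D)/x$ points from $\rho$. By Bernstein's inequality and a union bound, some such sample satisfies

$$|\hat\rho(g)-\rho(g)|\le\rho(g)/2+x/10$$

for each of the at most $D^2+D$ functions $g$ of the form $E_T$, or $\Psi_{G_i}-\psi_T$ with $T\in G_i$. This sample blocks every $T$ with $o_T>6\rho(E_T)+x$. Indeed, for each $G_i\ni T$,

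$$\hat\rho(\Psi_{G_i}-\psi_T)>3\rho(E_T)+0.4x>2\hat\rho(E_T).$$

By the claim, these $T$ have $\sum|c_T|\le C(\log D)/x$. Since also $\sum_T|c_T|\le D^2$, integrating over $x$ gives

$$\sum_T|c_T|o_T\le6+\int_0^9\min\{D^2,\ C(\log D)/x\}\,dx\lesssim(\log D)^2.\qquad■$$

**Plates and Atoms** In Lemmas 4 and 5, $M\in\{2,3\}$, so $m\in\{1,2\}$. Let $K$ be a large absolute constant. In these two lemmas, constants written $O(\cdot)$ do not depend on $K$, while those in $\lesssim$ may.

A *scale* is a number $s=4^{-i}\in[\varepsilon,1/K]$. A *width* is a number $w=2^{-j}\in[s,\sqrt s]$. Put $\eta=s/w$, so that

$$w\le\sqrt s\le\eta\le1,\qquad\eta w=s.$$

A *plate* of size $(s,w)$ is a triple $p=(I,g,b)$. Here $I\subset[-3,3]^m$ is a closed dyadic cube with side $w$ and center $z_I$, the slope $g$ lies in $\frac\eta{100}\mathbb Z^m\cap[-2,2]^m$, and the height $b$ lies in $s\mathbb Z\cap[-5,5]$. Write $\ell_p(z)=b+\langle g,z-z_I\rangle$, and let $aI$ be the concentric dilate of $I$. The plate occupies the set

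$$\{(z,t):z\in2I,\ 0\le t-\ell_p(z)\le20Ks\}.$$

Rescaling $z$ and $t-\ell_p(z)$ identifies this set with $[0,1]^M$.

For each *level* $\lambda=2,4,8,\dots$ with $\lambda\le2s/\varepsilon$, the *atoms* of $p$ are the multilinear hat functions $\psi_T$ at the interior nodes of the grid with mesh $1/\lambda$. Each atom has maximum $1$ and vanishes off the plate. The atoms of one plate and one level sum to at most $1$. Atoms of different plates are treated as distinct.

None of these objects depends on $(u,c)$.

**Lemma 4.** *For each $(u,c)$ as in (3), there is a family of* active *plates, at most one for each scale $s$ and cube $I$, with the following properties.*

*(i) Each active plate $p$ has a unit vector $e\in\mathbb R^m$ such that, for all $\Delta\in\mathbb R^m$,*

$$(k+\ell_p)(z_I+\Delta)\ \ge\ \frac{Ks}2-O(s)+\frac\eta4|\langle e,\Delta\rangle|-\frac\eta{100}|\Delta|-\frac{|\Delta|^2}2.$$

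*(ii) There are coefficients $c_T$ on the atoms of active plates with*

$$\Big|\varphi-\sum_Tc_T\psi_T\Big|\lesssim\varepsilon L^2\,\mathbf 1_{\{\delta>0\}}\quad\text{on }Y.$$

*On each active plate, those of level $\lambda$ satisfy $|c_T|\lesssim s/\lambda$ and $\sum|c_T|\lesssim s\lambda^{M-2}$.*

*Proof.* Fix a scale $s$. Call a dyadic cube of side $w\in[s,\sqrt s]$ *flat* if the subgradients of $k$ on $3I$ form a set of diameter at most $2s/w$. Every cube of side $s$ is flat, so the maximal flat cubes tile $\mathbb R^m$.

Touching tiles have sides within a factor of two. Otherwise the parent of the smaller tile would have its triple inside the triple of the larger one, and would be flat. The Whitney construction (Stein 1970, Chapter VI) therefore gives a smooth partition of unity $\zeta_I$, supported in $\frac32I$, with $|\nabla^j\zeta_I|\lesssim w^{-j}$ for $j\le2$. Keep the tiles for which $\frac32I$ meets $[-1,1]^m$.

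**Claim L4.1:** *Let $I$ be a tile, let $\theta_0\in\partial k(z_I)$, and let $\ell_0$ be the supporting affine function at $z_I$ with slope $\theta_0$. For some unit vector $e$ and all $\Delta$,*

$$(k-\ell_0)(z_I+\Delta)\ge\frac\eta2\langle e,\Delta\rangle_+-\frac{|\Delta|^2}2-O(s).$$

If $w=\sqrt s$, any $e$ works, because $\eta|\Delta|/2\le|\Delta|^2/2+s/8$. Otherwise the parent of $I$ is not flat. So there are $z_1$ with $|z_1-z_I|=O(w)$ and $\theta_1\in\partial k(z_1)$ with $|\theta_1-\theta_0|>\eta/2$. Let $e$ be the direction of $\theta_1-\theta_0$. Since $k-\ell_0\ge0$, the subgradient inequality at $z_1$ gives

$$(k-\ell_0)(z)\ge\langle\theta_1-\theta_0,z-z_1\rangle_+\ge\frac\eta2\langle e,z-z_I\rangle_+-O(\eta w).$$

This proves the claim.

Define the active plate over $I$ by rounding $-\theta_0-\eta e/4$ to the nearest slope $g$, and $Ks/2-k(z_I)$ to the nearest height $b$. Since $x_+=(x+|x|)/2$, the claim gives (i). Flatness gives

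$$\delta=t-\ell_p(z)+Ks/2+O(s)\qquad\text{for }z\in3I.\tag{5}$$

For large $K$, the plate thus lies in $\{\delta>0\}$.

For (ii), fix a smooth $\chi\ge0$, supported in $[1,16]$, with $\sum_{i\in\mathbb Z}\chi(4^ir)=1$ for $r>0$. For each active plate put

$$F_p=\varphi\cdot\chi\big(\delta/(Ks)\big)\cdot\zeta_I(z).$$

By (3), $|\varphi-\sum_pF_p|\le16K\varepsilon\,\mathbf 1_{\{\delta>0\}}$ on $Y$. By (5), $F_p$ is supported in the interior of $p$.

Identify $p$ with $[0,1]^M$ and consider an axis-parallel line through it. By (3) and (5), the convex functions $\varphi$ and $\delta$ are $\lesssim s$ in absolute value on the segment $[-1/4,5/4]$ of that line. So on $[0,1]$ their derivatives have size and total variation $\lesssim s$. By the product and chain rules, the same holds for $F_p$.

Let $\Pi_\lambda$ be multilinear interpolation with mesh $1/\lambda$, and note that $\Pi_1F_p=0$. The difference $\Pi_\lambda F_p-\Pi_{\lambda/2}F_p$ is a combination of atoms of level $\lambda$. Its coefficients are the values of $F_p-\Pi_{\lambda/2}F_p$ at the nodes, so each is $\lesssim s/\lambda$.

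To sum them, write $\Pi_{\lambda/2}=\Pi^1\cdots\Pi^M$ as a product of one-dimensional interpolations. Then

$$\mathrm{Id}-\Pi_{\lambda/2}=\sum_j\Pi^1\cdots\Pi^{j-1}(\mathrm{Id}-\Pi^j).$$

Each $\Pi^j$ has $\ell^1$ operator norm at most $2$ on the fine grid. Each value of $(\mathrm{Id}-\Pi^j)F_p$ is zero or half a second difference along axis $j$. Along one line these have absolute sum $\lesssim s/\lambda$, and there are $\lesssim\lambda^{M-1}$ lines. Hence $\sum|c_T|\lesssim s\lambda^{M-2}$.

At the last level $\lambda>s/\varepsilon$, so $|F_p-\Pi_\lambda F_p|\lesssim\varepsilon$ on $p$. A point lies in at most $9$ active plates of each size, and there are $\lesssim L^2$ sizes. This proves (ii). ■

**Constellations** We now pool plates. A *type* is a size $(s,w)$ together with, if $m=2$, a vector $v$ from a fixed finite $\frac1{100}$-net of the unit circle. When $m=2$, assign each active plate a type whose $v$ is within $\frac1{100}$ of a unit vector $e^\perp$ orthogonal to its $e$.

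For each type, define a random set $\mathcal C$ of plates, the *constellation*. First draw

$$q(z)=a_2|z|^2+\langle a_1,z\rangle+a_0,$$

with $(a_2,a_1,a_0)$ uniform on $[1,2]\times[-200,200]^M$. Independently, *select* cubes of side $w$ as follows.

- If $m=1$, select each cube independently with probability $w/\sqrt s$.
- If $m=2$, draw $\omega$ uniformly from the disc of radius $\frac1{100}$ about $v$, and $\xi$ uniformly from $[0,\eta)$. Select $I$ when $\langle\omega,z_I\rangle+\xi\in\eta\mathbb Z+[0,w)$.

For each selected $I$, round $\nabla q(z_I)$ and $q(z_I)$ to the nearest points $g\in\frac\eta{100}\mathbb Z^m$ and $b\in s\mathbb Z$. Put $(I,g,b)$ in $\mathcal C$ if it is a plate. The law of $\mathcal C$ does not depend on $(u,c)$.

**Lemma 5.** *Fix a type.*

*(i) Every plate of its size lies in $\mathcal C$ with the same probability $\pi_0\asymp s^{(M+1)/2}$.*

*(ii) If $\mathcal C$ contains an active plate of this type, then every plate of $\mathcal C$ lies in $\{\delta>0\}$.*

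*(iii) For $y=(z,t)$, let $H_p(y)$ be the probability that some plate of $\mathcal C$ contains $y$, given $p\in\mathcal C$. Summing over active plates of this type, $\sum_pH_p(y)\lesssim L$. If $m=1$ and $r_0\ge\sqrt s$, the terms with $|z-z_I|\ge r_0$ sum to $\lesssim\sqrt s/r_0$.*

*Proof.* (i) Given $a_2$, the map $(a_1,a_0)\mapsto(\nabla q(z_I),q(z_I))$ preserves volume, and its image contains $[-3,3]^m\times[-6,6]$. So the rounding returns a given $(g,b)$ with probability $400^{-M}(\eta/100)^ms$. The cube is selected with probability $(w/\sqrt s)^m$. The product is a constant times $s^{1+m/2}$.

(ii) Let $p=(I,g,b)\in\mathcal C$ be active and of this type. Let $(z,t)$ lie in a plate of $\mathcal C$ over a cube $I'$, and put $\Delta=z-z_I$. Since $\eta w=s$ and $w^2\le s$, we have $t\ge q(z)-O(s)$. Also

$$q(z)\ge\ell_p(z)-s-\frac\eta{100}|\Delta|+|\Delta|^2.$$

Lemma 4(i) now gives

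$$\delta(z,t)\ \ge\ \frac{Ks}2-O(s)+\Big[\frac\eta4|\langle e,\Delta\rangle|-\frac\eta{50}|\Delta|+\frac{|\Delta|^2}2\Big].$$

The bracket is nonnegative if $m=1$ or if $|\Delta|\ge\eta/25$.

Suppose instead that $m=2$ and $|\Delta|<\eta/25$. Both cubes are selected and $z\in2I'$, so $\langle\omega,\Delta\rangle$ is within $4w$ of $\eta\mathbb Z$. It is also smaller than $\eta/2$ in absolute value. Hence $|\langle\omega,\Delta\rangle|\le4w$. Since $|\omega-e^\perp|\le1/50$,

$$|\langle e,\Delta\rangle|\ge|\Delta|-|\langle e^\perp,\Delta\rangle|\ge\tfrac{49}{50}|\Delta|-4w.$$

So the bracket is at least $-s$. In all cases $\delta>0$ once $K$ is large, and we now fix such a $K$.

(iii) Let $r=|z-z_I|$. For $r\le10w$ use $H_p\le1$; this concerns boundedly many cubes. Let $r>10w$. Covering $y$ requires two events that are independent given $p\in\mathcal C$: that $|t-q(z)|\lesssim s$, and that one of the at most $9$ cubes $I'$ with $z\in2I'$ is selected.

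Given $p\in\mathcal C$, the variables $q(z_I)$, $\nabla q(z_I)$ and $a_2$ are independent. The first two are uniform on their rounding cells, and the third is uniform on $[1,2]$. In

$$q(z)=q(z_I)+\langle\nabla q(z_I),z-z_I\rangle+a_2r^2,$$

the last two terms have densities $\lesssim1/(\eta r)$ and $\le1/r^2$. So the first event has probability $\lesssim s/(r(\eta+r))$.

If $m=1$, the second event has probability $\lesssim w/\sqrt s$. Since $\eta\ge\sqrt s$,

$$H_p(y)\lesssim\min\{w/r,\ w\sqrt s/r^2\}.$$

If $m=2$, then $\omega$ is still uniform given that $I$ is selected. The variable $\langle\omega,z_{I'}-z_I\rangle$ has density $\lesssim1/r$ on an interval of length $\lesssim r$, and it must fall within $w$ of $\eta\mathbb Z$. This has probability $\lesssim(1+r/\eta)\,w/r$. Hence

$$H_p(y)\lesssim w^2/r^2.$$

Active plates of one type lie over distinct cubes of side $w$ in $[-3,3]^m$. Summing these bounds over such cubes proves both assertions. ■

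**Proof of Proposition 1** If $M=1$, take the indicators of the points of $\mathcal Y$.

Let $M\in\{2,3\}$, and include the constant function among the $\Psi_i$. We may assume $\min_Yu<c\le\max_Yu$: for smaller $c$ the shortfall $(c-u)_+$ vanishes on $Y$, and raising $c$ above $\max_Yu$ only adds a constant to it.

A *class* is a type together with a level $\lambda$. There are $\lesssim L^3$ classes. Fix one, and let $\mathcal T$ be the set of level-$\lambda$ atoms of all plates of size $(s,w)$. Then $|\mathcal T|\lesssim(\lambda/s)^M\lesssim\varepsilon^{-3}$. Put

$$d=s/\varepsilon,\qquad\sigma=\frac1{10\,\lambda\,d^{m/2}}.$$

Form $G$ by drawing $\mathcal C$ and keeping each level-$\lambda$ atom of its plates independently with probability $\sigma$. Then $\Psi_G\le9$.

When $m=1$ and $\lambda<\sqrt d$, we add one step. Put $r_0=\sqrt{sd}/\lambda$, and delete every kept atom that has another kept atom whose cube center is within $2r_0$ of its own. Given that an atom is kept, the expected number of such neighbors is at most

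$$\lambda^2\sigma\,(1+4r_0/\sqrt s)\le1/2.$$

So in all cases $\Pr[T\in G]\ge\pi:=\pi_0\sigma/2$.

Apply Lemma 3 with $D=\varepsilon^{-4}$ and $h=2d/\lambda\ge1$. The number of functions it produces is

$$\lesssim\frac{hL}\pi\asymp L\,d^{1+m/2}s^{-(M+1)/2}=L\,\varepsilon^{-(M+1)/2}.$$

Over all classes there are $\lesssim L^4\varepsilon^{-\beta}$ functions, none of which depends on $(u,c)$.

Now take the coefficients $c_T$ of Lemma 4 that belong to the fixed class, and set all others to zero. If $T$ is an atom of $p$, then $E_T\le18\sigma H_p$. When the deletion step is used, $E_T$ also vanishes wherever $|z-z_I|<r_0$. Lemma 4(ii) gives

$$\sum_T|c_T|E_T(y)\ \lesssim\ s\lambda^{M-2}\sigma\sum_pH_p(y)\ \asymp\ \varepsilon\,d^{1-m/2}\lambda^{m-2}\sum_pH_p(y),$$

where in the deletion case only plates with $|z-z_I|\ge r_0$ are counted. By Lemma 5(iii), this is $\lesssim\varepsilon L$ in each case:

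- If $m=2$, the factor $d^{1-m/2}\lambda^{m-2}$ equals $1$.
- If $m=1$ and $\lambda\ge\sqrt d$, it is at most $1$.
- If $m=1$ and $\lambda<\sqrt d$, it equals $r_0/\sqrt s$, and the sum is $\lesssim\sqrt s/r_0$.

Also $|c_T|\lesssim\varepsilon h$. So for a large constant $C$, the numbers $c_T/(C\varepsilon L)$ satisfy condition 1 of Lemma 3. By Lemma 5(ii), they satisfy condition 2 with $\Omega=\{\delta>0\}=\{u<c\}$. Therefore

$$\sum_T|c_T|\,|\nu(\psi_T)|\lesssim\varepsilon L^3\,|\nu|(\{u<c\}).$$

Summing over classes and adding the remainder in Lemma 4(ii) proves the proposition for $M\in\{2,3\}$.

Finally let $M\ge4$. Split $\mathcal Y$ into $\lesssim\varepsilon^{-(M-3)}$ slices by fixing the last $M-3$ coordinates. On each slice, use the three-dimensional functions, extended by zero. The restriction of $u$ to a slice is again concave, nondecreasing and 1-Lipschitz. So the inequality holds on each slice, and we add these inequalities. The number of functions is $\lesssim\varepsilon^{-(M-1)}L^4$. ■

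**Proof of Proposition 2** We use a spectral argument in the spirit of Forster (2002), with ridge test functions as in Siegel and Xu (2021).

Let $\Gamma$ have size $n$ and be $\varepsilon$-sufficient for Utilitarians. Partition $Y$ into cubes of side at most $\varepsilon/2$ and choose a point in each. Let $V$ be the space of step functions spanned by $1$ and by the coordinates of $\Gamma$ at the corresponding constant models. A signed measure on the chosen points that annihilates $V$ and has total variation $2$ is a difference of two distributions with the same explanation. By (1) and duality, every $u\in\mathcal U$ is within $\varepsilon/2$ of $V$ on these points, and hence within $\varepsilon$ on $Y$.

Let $\sigma(r)=\min\{1,r_+\}$. It is not a polynomial on $[-1,1]$. So there is a bounded $\psi$, supported there and orthogonal to polynomials of degree below $M$, with $\int\psi\sigma=1$. Then $\|\psi\|_1\ge1$ and $|\hat\psi(r)|^2\lesssim\min\{1,|r|^{2M}\}\le|r|^{M-1}$. Put $h=4\varepsilon\|\psi\|_1$.

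Let $\theta$ be uniform on the nonnegative part of the sphere of radius $M^{-1/2}$. For $b\in\mathbb R$, define on $Y$

$$\sigma_{\theta,b}(y)=\sigma\Big(\frac{\langle\theta,y\rangle-b}h\Big),\qquad g_{\theta,b}(y)=\frac1h\,\psi\Big(\frac{\langle\theta,y\rangle-b}h\Big).$$

The function $h\sigma_{\theta,b}=\min\{\langle\theta,y\rangle,b+h\}-\min\{\langle\theta,y\rangle,b\}$ is a difference of two members of $\mathcal U$. So $\sigma_{\theta,b}$ is uniformly within $2\varepsilon/h\le1/2$ of $V$. With $\Pi$ the orthogonal projection onto $V$ in $L^2(Y)$, it follows that

$$\langle\sigma_{\theta,b},g_{\theta,b}\rangle\le2\|\Pi g_{\theta,b}\|_2+\frac{2\varepsilon}h\|g_{\theta,b}\|_1.$$

Integrate over $b$. The left side gives $1$ and the last term gives $1/2$. Since $g_{\theta,b}=0$ unless $b\in[-1,2]$, Cauchy–Schwarz yields

$$\mathbb E_\theta\int\|\Pi g_{\theta,b}\|_2^2\,db\gtrsim1.$$

On the other hand, for $v\in L^2(Y)$ extended by zero, Plancherel's theorem in $b$ and polar coordinates give

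$$\mathbb E_\theta\int\langle v,g_{\theta,b}\rangle^2db\ \asymp\ \mathbb E_\theta\int|\hat v(r\theta)|^2|\hat\psi(hr)|^2dr\ \lesssim\ h^{M-1}\|v\|_2^2.$$

Summing over an orthonormal basis of $V$ gives $(n+1)h^{M-1}\gtrsim1$. ■

**Proof of Theorem 3 (Nonlinear Explanations)** We use the Borsuk–Ulam theorem as in DeVore, Howard and Micchelli (1989). Apply Lemma 2 with $\gamma=4\varepsilon$, and let $r=\gamma/24$. For $\xi=(\xi_2,\dots,\xi_J)\in[-1,1]^{J-1}$, let $P_\xi$ put mass $(2+\xi_j)r^j$ on $y_j$ for $j\ge2$, and the rest on $y_1$.

If $n\le J-2$, some $\xi$ on the boundary of the cube has $\Gamma(P_\xi)=\Gamma(P_{-\xi})$. Changing its sign if necessary, assume $\xi_j=1$ for some $j$. Take the payoff $\min\{u_j,\gamma\}\in\mathcal U$ and the tail average with $\alpha=3r^j$.

Under $P_\xi$, mass $\alpha$ receives payoff $0$, so the tail average is at most $0$. Under $P_{-\xi}$, the point $y_j$ has mass $\alpha/3$. Later points have total mass at most $2r\alpha$ and payoffs at least $-1$, and earlier points have payoff $\gamma$. So the tail average is at least

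$$\gamma-\gamma/3-2r(1+\gamma)\ge\gamma/2=2\varepsilon.$$

This contradicts (1). ■

**Proof of Proposition 3** Suppose the grid $Y\cap2\varepsilon\mathbb Z^M$ has at least $n+2$ points. Take two distributions from (∗), and let $S$ be the union of their supports.

(i) Let $y^*$ be minimal in $S$ for the coordinatewise order, and take $u(y)=\max_i(y_i-y_i^*)$. This payoff is $0$ at $y^*$ and at least $2\varepsilon$ elsewhere on $S$. The two Rawlsian values differ by at least $2\varepsilon$.

(ii) Let $y^*$ be maximal in $S$, and take $u(y)=\min_i(y_i-y_i^*)\in\mathcal U$. This payoff is $0$ at $y^*$ and at most $-2\varepsilon$ elsewhere on $S$. A sufficiently high quantile differs by at least $2\varepsilon$. ■
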